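\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm}
\parskip=\smallskipamount

\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\w}{{\bm w}}
\newcommand{\x}{{\bm x}}
\newcommand{\e}{{\bm e}}
\newcommand{\f}{{\bm f}}
\newcommand{\g}{{\bm g}}
\newcommand{\h}{{\bm h}}
\newcommand{\1}{\mathbf 1}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Step--Asynchronous Successive Overrelaxation on M-matrices\\
beyond the Chazan--Miranker Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $sI-A$ be a nonsingular M-matrix whose Jacobi matrix has spectral radius $\rho$.
Step-asynchronous successive overrelaxation is known to converge under every schedule for
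$0<\omega<2/(1+\rho)$, with rate at most $|1-\omega|+\omega\rho$, a bound that is best
without relaxation. We show that this range can be enlarged if and only if no strongly
connected component of spectral radius $\rho$ can be split into two acyclic sets. In that case
the worst-case rate is exactly $1-\omega+\omega\rho$ on an explicit (in general very short)
interval to the right of $\omega=1$, so overrelaxation improves on the worst case of
Gauss--Seidel. In two cases we obtain bounds that do not depend on the dimension. For symmetric
$A$ we find the exact range of convergence, and we prove the rate $1-\omega+\omega\rho$ for
$\omega\leq(3+\rho)/(3+\mu)$, where $-\mu$ is the least Jacobi eigenvalue. For any fixed
$1\leq\omega<4/3$ we prove the same rate on all sufficiently good directed expanders with
$\rho$ sufficiently close to one. The supremum norm of the error can be bounded at each
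iteration for every $\omega>0$.
\end{abstract}

\section{Introduction}

This paper asks how much one can overrelax, and what is gained by doing so, when successive
overrelaxation (SOR) is run in parallel with one synchronization per iteration. The problem
is $(sI-A)\x=\bm b$, with $A$ nonnegative and $s>\rho(A)$; Katz's index, PageRank and many
discretized elliptic equations have this form. In the \emph{step-asynchronous} model of
Vigna~\cite{Vig14} each variable is updated once per iteration, in any order, and each update
may read either the old or the new value of a variable that has already been updated.

Vigna calls a vector $\w>0$ \emph{$\sigma$-suitable} if $A\w\leq\sigma\w$, and shows how to
compute one for every $\sigma>\rho(A)$. His convergence theorem~\cite[Theorem~1]{Vig14} states
that if $\sigma<s$ and
\begin{equation}
\label{eq:q}
q=\max_k\frac{\sigma-a_{kk}}{s-a_{kk}},
\end{equation}
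then for $0<\omega<2/(1+q)$ each iteration multiplies the norm
$\|\e\|_\infty^\w=\max_i|e_i|/w_i$ of the error by at most $|1-\omega|+\omega q$. The number $q$
is an upper bound on the spectral radius $\rho$ of the Jacobi matrix, so the most this argument
can give is the range and the rate
\begin{equation}
\label{eq:classical}
0<\omega<\frac2{1+\rho},\qquad |1-\omega|+\omega\rho.
\end{equation}
This rate is best at $\omega=1$, and the right end of the range tends to $1$ as $\rho\to1$.

The range in~(\ref{eq:classical}) goes back to Chazan and Miranker~\cite{CM69}, and it is exact
under total asynchrony (see also~\cite{BT89}). It is also the range that Chow, Frommer and
Szyld obtain for asynchronous first-order Richardson iterations~\cite{CFS21}. Greif and
Kurokawa~\cite{GK11} showed that there are PageRank problems on which even sequential SOR
converges only in a narrow interval. For positive definite systems more is known in other
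models. Avron, Druinsky and Gupta~\cite{ADG15} and Carson and Ma~\cite{CM26} bound the expected
error when coordinates are drawn at random, independently of the delays; the step sizes
suggested by their bounds are smaller than one. Meier Yang~\cite{MY04} studies relaxation
parameters for hybrid smoothers, in which the pattern of old and new values is fixed. To our
knowledge, (\ref{eq:classical}) is the best available guarantee that covers all
step-asynchronous schedules.

We determine, with no further hypothesis on $A$, when the range in~(\ref{eq:classical}) is
exact. By Theorem~\ref{teo:range}, this happens if and only if some strongly connected
component of spectral radius $\rho$ can be split into two acyclic sets. For all other matrices
the range is larger. Moreover, for those matrices Theorem~\ref{teo:rate} and
Corollary~\ref{cor:reducible} remove the absolute value from~(\ref{eq:classical}): on an
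explicit interval to the right of $1$ the worst-case rate is exactly
\[
1-\omega+\omega\rho,
\]
which is smaller than $\rho$. If $A$ is irreducible, the interval does not shrink to a point as
$s$ approaches $\rho(A)$.

That interval is very short, and in general it has to be exponentially short in the dimension.
We therefore treat two classes in which the dimension plays no role. For symmetric $A$,
Theorem~\ref{teo:symrange} gives the exact range in terms of a spectral analogue of the maximum
cut, and Theorem~\ref{teo:symrate} proves the rate above for $\omega\leq(3+\rho)/(3+\mu)$, where
$-\mu$ is the least Jacobi eigenvalue. Theorem~\ref{teo:expander} proves it, without symmetry,
for any fixed $1\leq\omega<4/3$, provided that the graph is a good enough expander and $\rho$
is close enough to one. The constant $4/3$ is optimal.

All statements concern the worst schedule: a particular schedule can of course do better.

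\section{Step-asynchronous SOR}
\label{sec:SOR}

Throughout, $A$ is a nonnegative $n\times n$ matrix, $s>\rho(A)$ and $\omega>0$. We write
\[
D=sI-\Diag A,\qquad J=D^{-1}(A-\Diag A),\qquad\rho=\rho(J)<1.
\]
If $\w$ is $\sigma$-suitable and $\sigma<s$, then $J\w\leq q\w$, with $q\leq\sigma/s$ given
by~(\ref{eq:q}). The graph $G$ of $J$ has an arc $i\to j$ when $J_{ij}>0$; it has no loops. By
\emph{component} we mean a strongly connected component $C$ of $G$. We denote by $J_C$ the
corresponding principal submatrix and by $\rho_C$ its spectral radius, and we call $C$
\emph{critical} if $\rho_C=\rho$.

In a given iteration, call the arc $i\to j$ \emph{new} if the update of $x_i$ reads the new
value of $x_j$, and \emph{old} otherwise. In the model of~\cite{Vig14}, an arc $i\to j$ may be
new only if $j$ is updated strictly before $i$. Thus the new arcs form an acyclic set, and
every acyclic set can occur (use a topological order). We call a matrix $L$ \emph{admissible}
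if it agrees with $J$ on an acyclic set of arcs and is zero elsewhere. A \emph{schedule} is a
sequence $L_1,L_2,\dots$ of admissible matrices.

Let $\bar\x$ be the solution. An iteration maps the error $\e=\bar\x-\x$ to the vector $\e'$
defined by
\begin{equation}
\label{eq:step}
\e'=(1-\omega)\e+\omega\bigl(L\e'+(J-L)\e\bigr).
\end{equation}
We write $\e'=T_L\e$, so that $\e^{(t)}=T_{L_t}\e^{(t-1)}$.

\begin{definition}
Step-asynchronous SOR \emph{converges} if $\e^{(t)}\to0$ for every schedule and every
$\e^{(0)}$. Its \emph{worst-case rate} is
\[
R(\omega)=\lim_{m\to\infty}\max_{L_1,\dots,L_m}\bigl\|T_{L_m}\cdots T_{L_1}\bigr\|^{1/m}.
\]
\end{definition}
This is the joint spectral radius of the matrices $T_L$. It does not depend on the norm, it is
smaller than one if and only if for some $m$ all products of length $m$ have norm smaller than
one, and in that case SOR converges~\cite{Jun09}. We write $R_C$ for the rate associated with
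$J_C$. The following facts are known; the last one is Vigna's argument.

\begin{proposition}
\label{prop:known}
\begin{enumerate}
\item\label{en:sim} Conjugating $J$ by a positive diagonal matrix conjugates all the $T_L$ by
the same matrix.
\item\label{en:comp} $R(\omega)=\max_CR_C(\omega)$.
\item\label{en:lower} $R(\omega)\geq1-\omega+\omega\rho$.
\item\label{en:upper} If $\w>0$, $J\w\leq q\w$ and $r=|1-\omega|+\omega q\leq1$, then
$\|T_L\|_\infty^\w\leq r$. In particular, $R_C(\omega)\leq|1-\omega|+\omega\rho_C$ whenever the
right-hand side is at most one.
\end{enumerate}
\end{proposition}
\begin{proof}
The first claim is clear from~(\ref{eq:step}). The $T_L$ are simultaneously block triangular,
and their diagonal blocks are the iteration matrices of the $J_C$. The joint spectral radius of
such a family is the largest of those of its diagonal blocks~\cite{Jun09}, which is the second
claim. For the third, take $L=0$. For the last, let $\|\e\|_\infty^\w\leq1$. By induction on
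the update order, the value of index $j$ read by node $i$ has modulus at most $w_j$, so
$|e_i'|\leq rw_i\leq w_i$. For a component, use its Perron vector.
\end{proof}

\section{Colorability and the range of convergence}

The relevant property of the graph is a notion of coloring due to Neumann-Lara~\cite{NL82}.

\begin{definition}
A directed graph is \emph{$2$-colorable} if its nodes can be colored with at most two colors so
that no directed cycle is monochromatic.
\end{definition}
A single node and a directed cycle are $2$-colorable. A symmetric graph is $2$-colorable if and
only if it is bipartite.

\begin{theorem}
\label{teo:range}
Let $\omega_0=2/(1+\rho)$.
\begin{enumerate}
\item If a component $C$ is $2$-colorable, step-asynchronous SOR does not converge for any
$\omega\geq2/(1+\rho_C)$. In particular, if some critical component is $2$-colorable, it
converges if and only if $\omega<\omega_0$.
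\item If no critical component is $2$-colorable, there is an $\omega_1>\omega_0$ such that
$R(\omega)<1$ for all $0<\omega<\omega_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:known}, $R(\omega)<1$ for $\omega<\omega_0$.

For the first statement, by block triangularity it is enough to find a $T_L$ with spectral
radius at least one when $J=J_C$. Let $\Sigma$ be the diagonal matrix of the colors, written as
$\pm1$, and let $L$ retain the arcs whose endpoints have the same color. Then $L$ is
admissible, $\Sigma L\Sigma=L$ and $\Sigma(J-L)\Sigma=-(J-L)$. Since $\omega>1$,
\[
U=-\Sigma T_L\Sigma=(I-\omega L)^{-1}\bigl((\omega-1)I+\omega(J-L)\bigr)\geq0.
\]
For the Perron vector $\w$ of $J$ we have
\[
U\w-\w=\bigl(\omega(1+\rho_C)-2\bigr)(I-\omega L)^{-1}\w\geq0,
\]
whence $\rho(T_L)=\rho(U)\geq1$.

For the second statement it suffices to prove $R(\omega_0)<1$. Indeed, all products of some
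fixed length then have norm smaller than one, and these finitely many inequalities persist
near $\omega_0$. Noncritical components satisfy $R_C(\omega_0)<1$ by
Proposition~\ref{prop:known}.\ref{en:upper}. We may thus assume that $G$ is strongly connected
and not $2$-colorable and, after a diagonal similarity, that $J\1=\rho\1$.

We claim that at $\omega=\omega_0$ every product of $n$ iteration matrices has supremum norm
smaller than one. By Proposition~\ref{prop:known}.\ref{en:upper} no iteration increases the
norm, so otherwise we could have $\|\e^{(0)}\|_\infty=1$ and $|e_i^{(n)}|=1$ for some $i$. Call
$(j,t)$ \emph{tight} if $|e_j^{(t)}|=1$. As $(\omega-1)+\omega\rho=1$, for $t\geq1$ the number
$e_j^{(t)}$ is a convex combination, with positive weights, of $-e_j^{(t-1)}$ and of the values
read by $j$. Hence, if $(j,t)$ is tight, all these numbers are equal to $e_j^{(t)}$. In
particular, $(j,t-1)$ is tight, and so is $(k,t)$ or $(k,t-1)$ for each arc $j\to k$.

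Every node is within distance $n-1$ from $i$, so $(j,1)$ is tight for all $j$, and
$\e^{(0)}=-\e^{(1)}$. Color $j$ with $e_j^{(1)}=\pm1$. If $j\to k$ is old in the first
iteration, then $e_j^{(1)}=e_k^{(0)}=-e_k^{(1)}$. Thus all monochromatic arcs are new in the
first iteration, and they cannot contain a cycle. This is a $2$-coloring, a contradiction.
\end{proof}

\begin{corollary}
\label{cor:hard}
Fix a rational $0<\alpha<1$ and let $\omega=2/(1+\alpha)$. Given a rational irreducible
stochastic matrix $P$, it is coNP-hard to decide whether step-asynchronous SOR converges for
$(I-\alpha P)\x=\bm b$.
\end{corollary}
\begin{proof}
Deciding whether a loopless directed graph is $2$-colorable is NP-complete~\cite{BFJ04}. Given
such a graph, add two nodes $u$, $v$, the arc $v\to u$, and arcs $u\to i\to v$ for all original
nodes $i$. The result is strongly connected. Every added cycle contains both $u$ and $v$, which
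can be given different colors, so $2$-colorability is unchanged. If $P$ is the row-normalized
adjacency matrix, then $J=\alpha P$, and by Theorem~\ref{teo:range} we have convergence exactly
when the graph is not $2$-colorable.
\end{proof}

\section{The exact rate in $\w$-norm}

We now show that, under the same condition, the lower bound of
Proposition~\ref{prop:known}.\ref{en:lower} is attained for some $\omega>1$. A single iteration
cannot show this: if $\w$ is the Perron vector, $\|T_0\|_\infty^\w=|1-\omega|+\omega\rho$. We
will look instead at blocks of iterations.

Given iterations $1,\dots,m$, we attach \emph{levels} to the nodes of a walk in $G$. The walk
starts at level $m$. An arc taken at level $t\geq1$ leaves the level unchanged if it is new in
iteration $t$, and lowers it by one if it is old. The walk stops on reaching level $0$, in
which case we call it \emph{complete}. New arcs form no cycle, so at most $n$ arcs are taken at
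each level.

\begin{proposition}
\label{prop:meet}
Let $G$ be strongly connected and not $2$-colorable, and let $i$, $j$ be nodes.
\begin{enumerate}
\item\label{en:prim} For every $k\geq2n-2$ there is a walk with exactly $k$ arcs from $i$ to $j$.
\item\label{en:meet} For any $m\geq n$ iterations, there are complete walks from $i$ and from
$j$ that end at the same node.
\end{enumerate}
\end{proposition}
\begin{proof}
Two sets of nodes $X$ and $Y$ that both meet every cycle must intersect. Otherwise, $X$ would
be acyclic because it avoids $Y$, and its complement would be acyclic because it avoids $X$.

A given cycle can be reached from $i$ with at most $n-1$ arcs, and then followed for as long as
we like. So the ends of the walks with exactly $n-1$ arcs from $i$ meet every cycle.
Symmetrically, so do the starting nodes of the walks with exactly $k-n+1$ arcs to $j$. This
proves the first claim. If $m\geq n$, we reach the cycle at a positive level and can follow it
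down to level $0$. So the ends of the complete walks from $i$ meet every cycle, and the same
holds for $j$. This proves the second claim.
\end{proof}

The second claim says that certain stochastic products are \emph{scrambling} in the sense of
Hajnal~\cite{Haj58}, and we use his observation that such matrices contract oscillations. To
obtain the exact rate we must also show that the oscillation created by reading new values is
paid for by a decrease in \emph{all} coordinates. This is the role of the first claim.

\begin{theorem}
\label{teo:rate}
Let $G$ be strongly connected and not $2$-colorable, let $\w$ be the Perron vector of $J$, and
let
\[
p=\min_{J_{ij}>0}\frac{J_{ij}w_j}{\rho w_i},\qquad\delta=p^{6n^2}.
\]
If $1-1/\omega\leq\delta\rho$, then for every schedule and every $t$
\[
\bigl\|\bar\x-\x^{(t)}\bigr\|_\infty^\w\leq2(1-\omega+\omega\rho)^t
\bigl\|\bar\x-\x^{(0)}\bigr\|_\infty^\w,
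\]
and $R(\omega)=1-\omega+\omega\rho$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:known}, we need only prove the inequality, and we may assume that
$\omega>1$, $\w=\1$ and $J=\rho P$ with $P$ stochastic. In this proof $\|\cdot\|$ is the
supremum norm. Since $G$ is not $2$-colorable, $n\geq3$ and $G$ is not a cycle, so $p\leq1/2$.
Let
\[
\lambda=1-\omega+\omega\rho\in(0,1),\qquad
\epsilon=\frac{\omega-1}\lambda\leq\frac\delta{1-\delta}\leq2\delta,
\]
and
\[
N=3n^2,\qquad\eta=p^N,\qquad K=\frac{p^{3n}}{2N},\qquad\xi=(1+2\epsilon)^N-1.
\]
For $n\geq3$ we have $64N^2\leq4^{n^2}\leq p^{-2n^2}$ and $N+3n\leq4n^2$. Hence
$2\epsilon N\leq1$ and
\begin{equation}
\label{eq:xi}
\xi\leq4\epsilon N\leq8\delta N\leq\frac{p^{N+3n}}{8N}=\frac{K\eta}4.
\end{equation}
The vectors $\bm u^{(t)}=\lambda^{-t}\e^{(t)}$ satisfy
\begin{equation}
\label{eq:u}
u_i^{(t)}=-\epsilon u_i^{(t-1)}+(1+\epsilon)\Bigl(\sum_{i\to j\text{ old}}P_{ij}u_j^{(t-1)}
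+\lambda\sum_{i\to j\text{ new}}P_{ij}u_j^{(t)}\Bigr),
\end{equation}
and we must show that $\|\bm u^{(t)}\|\leq2\|\bm u^{(0)}\|$.

\emph{Comparison with $\epsilon=0$.} Take $m\leq3n$ consecutive iterations, renumbered
$1,\dots,m$, and let $\Phi$ be the matrix mapping $\bm u^{(0)}$ to $\bm u^{(m)}$. Let $W$ be
the matrix indexed by the pairs $(i,t)$, $0\leq t\leq m$, whose row $(i,t)$ contains the
coefficients of the right-hand side of~(\ref{eq:u}) if $t\geq1$, and is a row of the identity
if $t=0$. Level $0$ is always reached within $mn\leq N$ moves. Thus only the columns of level
$0$ of $W^N$ are nonzero, and $\Phi$ is the block of $W^N$ with rows of level $m$ and columns of
level $0$.

We have $W\1=\1-(1-\lambda)\bm c$, where $c_{(i,0)}=0$ and, for $t\geq1$, $c_{(i,t)}$ is
$1+\epsilon$ times the sum of $P_{ij}$ over the arcs $i\to j$ that are new in iteration $t$.
Therefore
\[
\Phi\1=\1-(1-\lambda)\bm\kappa,\qquad
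\text{where $\bm\kappa$ is the part of level $m$ of }\sum_{k=0}^{N-1}W^k\bm c.
\]
Define $\hat W$, $\hat{\bm c}$, $\hat\Phi$ and $\hat{\bm\kappa}$ in the same way, replacing
$\epsilon$ by $0$ and keeping $\lambda$. They are all nonnegative, and $\|\hat W\|\leq1$,
$\|\hat{\bm c}\|\leq1$, $\|W-\hat W\|\leq2\epsilon$, $\|\bm c-\hat{\bm c}\|\leq\epsilon$.
Expanding the products gives
\begin{equation}
\label{eq:pert}
\|\Phi-\hat\Phi\|\leq\xi,\qquad\|\Phi\|\leq1+\xi,\qquad
\|\bm\kappa-\hat{\bm\kappa}\|\leq N\xi,\qquad\|\hat{\bm\kappa}\|\leq N.
\end{equation}

\emph{Blocks.} Cut the schedule into blocks as follows. If the next $n$ iterations contain no
new arc, they form a \emph{short} block. Otherwise, the next $3n$ iterations form a \emph{long}
block. Let
\[
\osc\bm u=\tfrac12\bigl(\max_iu_i-\min_iu_i\bigr),\qquad\|\bm u\|_*=\|\bm u\|+K\osc\bm u.
\]
We claim that the matrix $\Phi$ of any block satisfies
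\begin{equation}
\label{eq:two}
\|\Phi\bm v\|_*\leq(1+K)\|\bm v\|\quad\text{for all $\bm v$},\qquad\|\Phi\1\|_*\leq1.
\end{equation}

\emph{The first inequality.} Let $Z$ be the matrix obtained in place of $\Phi$ when
$\epsilon=0$ and $\lambda=1$. It is stochastic, and $0\leq\hat\Phi\leq Z$. By
Proposition~\ref{prop:meet}.\ref{en:meet}, for all $i$, $j$ there is a $z$ with
$Z_{iz},Z_{jz}\geq p^{mn}\geq\eta$. Thus, if $\|\bm v\|=1$,
\[
(\hat\Phi\bm v)_i-(\hat\Phi\bm v)_j\leq\sum_{k\neq z}(Z_{ik}+Z_{jk})+\max(Z_{iz},Z_{jz})
\leq2-\eta.
\]
By~(\ref{eq:pert}) and~(\ref{eq:xi}), $\|\Phi\bm v\|_*\leq1+\xi+K(1-\eta/2+\xi)\leq1+K$.

\emph{The second inequality.} In a short block $\bm c=0$, so $\Phi\1=\1$. In a long block some
arc $a\to b$ is new in an iteration $t_0\leq n$. Given $i$, use
Proposition~\ref{prop:meet}.\ref{en:prim} to find a walk from $i$ to $a$ with exactly $3n-t_0$
arcs, and append $a\to b$. Started at level $3n$, this walk takes a new arc: if it has taken
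none before the last arc, it is then at level $t_0$. Its initial segment up to and including
the first new arc has at most $3n$ arcs, and contributes at least $p^{3n}$ to $\hat\kappa_i$.
Since $p^{3n}=2NK$ and $\xi\leq K$, (\ref{eq:pert}) gives
\[
NK\leq\kappa_i\leq2N\qquad\text{for all $i$}.
\]
So $\osc\Phi\1\leq(1-\lambda)N$. The entries of $\Phi\1$ are at most $1-(1-\lambda)NK$, a
number larger than $1/2$, and they are at least $-\xi\geq-1/2$ because $\hat\Phi\geq0$. Hence
\[
\|\Phi\1\|_*\leq1-(1-\lambda)NK+K(1-\lambda)N=1.
\]

\emph{Conclusion.} Write $\bm u=\alpha\1+\bm v$, where $\alpha$ is the average of the largest
and the smallest entry of $\bm u$. Then $\osc\bm u=\|\bm v\|$ and
$\|\bm u\|=|\alpha|+\|\bm v\|$, so by~(\ref{eq:two})
\[
\|\Phi\bm u\|_*\leq|\alpha|+(1+K)\|\bm v\|=\|\bm u\|_*.
\]
The first $t$ iterations consist of whole blocks followed by fewer than $3n$ iterations. Using
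(\ref{eq:pert}) for the latter,
$\|\bm u^{(t)}\|\leq(1+\xi)(1+K)\|\bm u^{(0)}\|\leq2\|\bm u^{(0)}\|$.
\end{proof}

Irreducibility is easily removed. Let $\delta_C$ be the constant of Theorem~\ref{teo:rate} for
$J_C$ if $C$ is not $2$-colorable, and let $\delta_C=0$ otherwise.

\begin{corollary}
\label{cor:reducible}
For every nonnegative $A$ we have $R(\omega)=1-\omega+\omega\rho$ whenever
\[
1-\frac1\omega\leq\theta:=\min_C\max\Bigl\{\delta_C\rho_C,\ \frac{\rho-\rho_C}2\Bigr\}.
\]
Moreover, $\theta>0$ if and only if no critical component is $2$-colorable.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:known}, we need only check that $R_C(\omega)\leq1-\omega+\omega\rho$
for $\omega>1$. If $1-1/\omega\leq\delta_C\rho_C$, apply Theorem~\ref{teo:rate}. If
$1-1/\omega\leq(\rho-\rho_C)/2$, then $\omega-1+\omega\rho_C\leq1-\omega+\omega\rho<1$, and
Proposition~\ref{prop:known}.\ref{en:upper} applies. The last claim follows from the definition
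of $\theta$.
\end{proof}

The difference between the two cases of Theorem~\ref{teo:range} is clearest for nearly singular
problems. Call a component \emph{basic} if $\rho(A_C)=\rho(A)$.

\begin{corollary}
\label{cor:limit}
Fix $A$, and assume that every basic component has at least two nodes. If no basic component is
$2$-colorable, there is an $\omega_1>1$ such that $R(\omega)=1-\omega+\omega\rho$ for all
$\omega\leq\omega_1$ and all $s$ sufficiently close to $\rho(A)$. Otherwise, for every fixed
$\omega>1$ convergence fails for all $s$ sufficiently close to $\rho(A)$.
\end{corollary}
\begin{proof}
If $C$ is basic, $a_{kk}<\rho(A)$ for $k\in C$. So $J_C$ extends continuously to $s=\rho(A)$,
where it is irreducible and fixes the Perron vector of $A_C$. Thus $\rho_C\to1$ as
$s\to\rho(A)$, and $\delta_C$ has a positive limit if $C$ is not $2$-colorable. If $C$ is not
basic, $\rho_C\leq\rho(A_C)/s$ stays away from one. In the first case, then, $\theta$ stays
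away from zero. In the second case we apply the first part of Theorem~\ref{teo:range}.
\end{proof}

Since $1-\omega+\omega\rho\leq\rho^\omega$ for $\omega\geq1$, whenever this rate holds an SOR
iteration is asymptotically worth at least $\omega$ worst-case Gauss--Seidel iterations.

\section{Bounds independent of the dimension}

In this section $\|\cdot\|$ is the Euclidean norm, or the operator norm it induces.

\subsection{Symmetric matrices}

If $A$ is symmetric, so is $D^{1/2}JD^{-1/2}$. By Proposition~\ref{prop:known}.\ref{en:sim} we
may then assume that $J$ itself is symmetric, and the same is true if $A$ is only similar to a
symmetric matrix through a positive diagonal matrix. We use the \emph{energy}
$E(\e)=\e^T(I-J)\e$. For symmetric $A$ it is $\e^T(sI-A)\e$ in the original coordinates.

\begin{definition}
For a set of nodes $X$, let $J^X$ retain the entries $J_{ij}$ with exactly one of $i$, $j$ in
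$X$. The \emph{cut radius} of a symmetric $J$ is $\beta=\max_X\rho(J^X)$.
\end{definition}

The next proof uses two classical tools: the energy identity behind the Ostrowski--Reich
theorem~\cite{Var00}, and the fact that a backward sweep is the adjoint of a forward sweep.

\begin{theorem}
\label{teo:symrange}
If $J$ is symmetric, step-asynchronous SOR converges if and only if
\[
0<\omega<\frac2{1+\beta}.
\]
In this range every iteration satisfies
\[
E(\e')\leq\biggl(1-\frac{(1-\rho)(2/\omega-1-\beta)}{(1/\omega+\rho)^2}\biggr)E(\e).
\]
\end{theorem}
\begin{proof}
Let $M=I-J$, $B=I/\omega-L$ and $\bm d=\e'-\e$. Then~(\ref{eq:step}) reads $B\bm d=-M\e$, so
\begin{equation}
\label{eq:energy}
E(\e)-E(\e')=\bm d^T(B+B^T-M)\bm d=\Bigl(\frac2\omega-1\Bigr)\|\bm d\|^2+\bm d^TS\bm d,
\end{equation}
where $S=J-L-L^T$. Opposite arcs cannot both be new, so $0\leq S\leq J$. Let
$X=\{\,i\mid d_i>0\,\}$. We have $d_id_j\leq0$ across the cut and $d_id_j\geq0$ elsewhere, so
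$\bm d^TS\bm d\geq\bm d^TJ^X\bm d\geq-\beta\|\bm d\|^2$. Moreover, $0\leq L\leq J$ gives
$\|L\|\leq\rho$, so
\[
(1-\rho)E(\e)\leq\|M\e\|^2=\|B\bm d\|^2\leq(1/\omega+\rho)^2\|\bm d\|^2.
\]
This proves the stated inequality, and hence convergence.

Conversely, let $\omega\geq2/(1+\beta)$ and let $X$ attain $\beta$. The spectrum of $J^X$ is
symmetric about zero, so there is a $\bm d\neq0$ with $J^X\bm d=-\beta\bm d$. Let $L$ be the
strictly lower triangular part of $J-J^X$, so that $S=J^X$, and let $\e=-M^{-1}B\bm d\neq0$.
By~(\ref{eq:energy}), $E(T_L\e)\geq E(\e)$. Now $L^T$ is admissible too, and
$T_{L^T}=I-B^{-T}M$ is the adjoint of $T_L=I-B^{-1}M$ in the inner product defined by $M$.
Hence $\rho(T_{L^T}T_L)\geq1$, and the schedule alternating $L$ and $L^T$ does not converge.
\end{proof}

If $-\mu$ is the least eigenvalue of $J$, then
\begin{equation}
\label{eq:beta}
\frac\rho2\leq\beta\leq\frac{\rho+\mu}2,
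\end{equation}
by the usual arguments for maximum cuts (cf.~\cite{MP90}): the average of the $J^X$ is $J/2$,
and $J^X=(J-\Sigma J\Sigma)/2$ for a diagonal matrix of signs $\Sigma$. So we always have
convergence for $\omega<4/(2+\rho+\mu)$, and never for $\omega\geq4/(2+\rho)$.

To obtain the exact rate we need a finer identity than~(\ref{eq:energy}). We state it in a form
that does not require $J$ to be symmetric.

\begin{proposition}
\label{prop:identity}
Let $H$ be a symmetric matrix and $q$ a number such that $\lambda=1-\omega+\omega q\in(0,1)$.
Let $E_H(\e)=\e^T(I-H)\e$ and $\Delta=qI-H$. Given $\e'=T_L\e$, let
\[
\f=\frac{1+\lambda}2(\e'-\lambda\e),\qquad\g=\frac{1-\lambda}2(\e'+\lambda\e).
\]
Then
\begin{equation}
\label{eq:fg}
\frac{2\lambda}{\omega(1+\lambda)}\f+\lambda(qI-J)\e=L(\f-\g)
\end{equation}
and
\begin{equation}
\label{eq:identity}
\frac{\lambda(1+\lambda)}2\bigl(\lambda^2E_H(\e)-E_H(\e')\bigr)
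=\frac{2\lambda}\omega\|\f\|^2-\f^T\Delta\f-(1+\lambda)\Psi,
\end{equation}
where
\[
\Psi=(\f+\g)^TL(\f-\g)+\lambda(\f+\g)^T(J-H)\e-\frac{\g^T\Delta\g}{1-\lambda}.
\]
\end{proposition}
\begin{proof}
Equation~(\ref{eq:step}) says that $(\e'-\lambda\e)/\omega+(qI-J)\e=L(\e'-\e)$, and
$\f-\g=\lambda(\e'-\e)$. This gives~(\ref{eq:fg}). Substitute there
\[
\lambda(qI-J)\e=\Delta\Bigl(\frac\g{1-\lambda}-\frac\f{1+\lambda}\Bigr)-\lambda(J-H)\e,
\]
move all terms to the left, and multiply by $(1+\lambda)(\f+\g)^T$. We find that the right-hand
side of~(\ref{eq:identity}) is the opposite of
\[
\frac{2\lambda}\omega\f^T\g+\frac{2\lambda}{1-\lambda}\f^T\Delta\g
=\frac{2\lambda}{1-\lambda}\f^T(I-H)\g
=\frac{\lambda(1+\lambda)}2\bigl(E_H(\e')-\lambda^2E_H(\e)\bigr),
\]
where we used $(1-\lambda)/\omega=1-q$.
\end{proof}

\begin{theorem}
\label{teo:symrate}
Let $J\neq0$ be symmetric with spectrum in $[-\mu,q]$, where $0\leq\mu\leq q<1$. If
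\[
0<\omega\leq\frac{3+q}{3+\mu},
\]
then every step-asynchronous iteration satisfies
\[
E(\e')^{1/2}\leq(1-\omega+\omega q)\,E(\e)^{1/2}.
\]
In particular, taking $q=\rho$ we have $R(\omega)=1-\omega+\omega\rho$ in this range.
\end{theorem}
\begin{proof}
The hypothesis on $\omega$ is equivalent to $1-1/\omega\leq(q-\mu)/(3+q)$. As $q>0$, it implies
$\lambda=1-\omega+\omega q\in(0,1)$. We apply Proposition~\ref{prop:identity} with $H=J$.

Since $J$ is the direct sum of the $J_C$, there is a $\w>0$ with $J\w\leq q\w$. Writing
$\tilde v_i=v_i/w_i$, for every $\bm v$ and either sign we have
\[
\sum_{i<j}J_{ij}w_iw_j(\tilde v_i\pm\tilde v_j)^2\leq\bm v^T(qI\pm J)\bm v.
\]
By $ab\leq(a+b)^2/4$ and the Cauchy--Schwarz inequality,
\[
(\tilde f_i+\tilde g_i)(\tilde f_j-\tilde g_j)
\leq\frac{\bigl((\tilde f_i+\tilde f_j)+(\tilde g_i-\tilde g_j)\bigr)^2}4
\leq\frac{(\tilde f_i+\tilde f_j)^2}{3+\lambda}+\frac{(\tilde g_i-\tilde g_j)^2}{1-\lambda}.
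\]
Multiply by $J_{ij}w_iw_j$ and sum over the new arcs. Each pair $\{i,j\}$ occurs at most once,
so
\[
(\f+\g)^TL(\f-\g)\leq\frac{\f^T(qI+J)\f}{3+\lambda}+\frac{\g^T\Delta\g}{1-\lambda},
\]
that is, $\Psi\leq\f^T(qI+J)\f/(3+\lambda)$. Since $\lambda/\omega=q-(1-1/\omega)$, the
right-hand side of~(\ref{eq:identity}) is at least
\[
\frac2{3+\lambda}\f^T(qI+J)\f-2\Bigl(1-\frac1\omega\Bigr)\|\f\|^2
\geq2\biggl(\frac{q-\mu}{3+\lambda}-\Bigl(1-\frac1\omega\Bigr)\biggr)\|\f\|^2.
\]
This is clearly nonnegative if $\omega\leq1$, and it is nonnegative if $\omega>1$ because then
$\lambda\leq q$. The last claim follows from Proposition~\ref{prop:known}.\ref{en:lower}.
\end{proof}

As $\rho\to1$ the bound $(3+\rho)/(3+\mu)$ tends to $4/(3+\mu)$, and this limit cannot be
improved for any $0<\mu<1$. Take two sets of $k$ nodes, with entries $(\rho+\mu)/(2k)$ between
the sets and $(\rho-\mu)/(2k-2)$ between distinct nodes of the same set. The eigenvalues are
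$\rho$, $-\mu$ and $-(\rho-\mu)/(2k-2)$, so for large $k$ the least one is $-\mu$. The cut
between the two sets attains the upper bound in~(\ref{eq:beta}), and convergence fails for
$\omega\geq4/(2+\rho+\mu)$.

Theorem~\ref{teo:symrange} also shows that $\delta$ in Theorem~\ref{teo:rate} must depend
exponentially on $n$. For $n\geq4$, give weight $2^k$ to the edge $\{k,k+1\}$, $1\leq k<n$, and
weight $2$ to the edge $\{1,3\}$. Let $J$ be $\rho$ times the transition matrix of the random
walk, so $p=1/7$. The cut between even and odd nodes contains all but $2$ of the total weight
$2^n$, so the Rayleigh quotient at the Perron vector gives $\beta\geq\rho(1-2^{1-n})$. Letting
$\rho\to1$, we see that no $\delta>2^{-n}$ would work.

\subsection{Directed expanders}

Let $J\neq0$ be irreducible, with right and left Perron vectors $\bm u$ and $\bm v$ such that
$\bm v^T\bm u=1$. After replacing $J$ with $\Gamma J\Gamma^{-1}$, where $\Gamma$ is diagonal
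with entries $\sqrt{v_i/u_i}$, the unit vector $\w$ with entries $\sqrt{u_iv_i}$ is both a left
and a right Perron vector. The usual measure of expansion is then
\[
\nu=\bigl\|J/\rho-\w\w^T\bigr\|.
\]
If $A$ is the adjacency matrix of a loopless directed graph whose indegrees and outdegrees are
all equal, $\nu$ is the second singular value of $A$ divided by the degree.

\begin{theorem}
\label{teo:expander}
For every $1\leq\omega<4/3$ there is an $\epsilon>0$, depending only on $\omega$, such that
$R(\omega)=1-\omega+\omega\rho$ for every irreducible $J$ with $\nu\leq\epsilon$ and
$\rho\geq1-\epsilon$. There is no such $\epsilon$ for $\omega>4/3$.
\end{theorem}
\begin{proof}
The last claim follows from Theorem~\ref{teo:symrange} and~(\ref{eq:beta}), applied to complete
graphs, for which $\nu=1/(n-1)$.

For the first claim we use Proposition~\ref{prop:identity} with $q=\rho$ and $H=\rho\w\w^T$.
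Then $E_H$ is positive definite and $\|J-H\|\leq\epsilon$, and it is enough to show that the
right-hand side of~(\ref{eq:identity}) is nonnegative. Below, $O(\cdot)$ hides absolute
constants, and $o(1)$ tends to zero with $\epsilon$, uniformly in everything else. Note that
$\|L\|\leq\|J\|\leq1$. Number the nodes so that $L\leq J_<$, where the subscript denotes the
strictly lower triangular part.

\emph{Triangular parts.} We first show that $\|J_<-H_<\|=O(\sqrt\epsilon)$. Since $J_{ii}=0$, we
have $w_i^2\leq\epsilon$. We can thus cut the indices into at most $1+1/\sqrt\epsilon$
intervals, on each of which $\sum w_i^2\leq2\sqrt\epsilon$. The part of $J-H$ below the diagonal
blocks is a sum of at most that many submatrices of $J-H$, so it has norm at most
$2\sqrt\epsilon$. The diagonal blocks of $H$ and $J$ have norm at most $2\sqrt\epsilon$ and
$3\sqrt\epsilon$, respectively. They are nonnegative, so the same bounds hold for their
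triangular parts.

\emph{The main term.} Let $Q=\bigl(\|\f\|^2+(\w^T\f)^2\bigr)/4$. We claim that for every real
$\gamma$
\begin{equation}
\label{eq:phi}
\varphi(\gamma):=(\f+\gamma\w)^TL(\f-\gamma\w)\leq Q+o(1)\|\f\|^2.
\end{equation}
This is clear if $\f=0$, so by scaling we assume $\|\f\|=1$. Let $\bm y=\f+\gamma\w$ and
$\bm z=\f-\gamma\w$. In terms of positive and negative parts,
\[
\varphi(\gamma)\leq\bm y_+^TJ_<\bm z_++\bm y_-^TJ_<\bm z_-.
\]
If $|\gamma|\leq\epsilon^{-1/6}$, replacing $J_<$ by $H_<$ changes the right-hand side by
$O(\epsilon^{1/6})$. Since $w_jy_i+w_iz_j=w_jf_i+w_if_j$, what we obtain is at most
\[
\sum_{i>j}(w_jy_i\cdot w_iz_j)_+\leq\frac14\sum_{i>j}(w_jf_i+w_if_j)^2\leq Q.
\]
If $\gamma>\epsilon^{-1/6}$, we use $\bm y_+\leq\f_++\gamma\w$, $\bm z_+\leq\f_+$ and
\[
\gamma\w^T\bm z_+=\sum_i\gamma w_i(f_i-\gamma w_i)_+\leq\|\f_+\|^2/4.
\]
These give
$\bm y_+^TJ\bm z_+\leq\epsilon+\w^T\bm z_++\gamma\w^T\bm z_+\leq\|\f_+\|^2/4+o(1)$. Exchanging
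the roles of $\bm y$ and $\bm z$ gives $\bm y_-^TJ\bm z_-\leq\|\f_-\|^2/4+o(1)$, and the sum of
the two bounds is at most $Q+o(1)$. The case $\gamma<-\epsilon^{-1/6}$ is the same with $J^T$
in place of $J$. This proves~(\ref{eq:phi}).

Now write $\g=\gamma\w+\h$ with $\h\perp\w$, and let $\zeta=|\gamma|(\w^TL\w)^{1/2}$. For
$\tau=\sqrt\epsilon$, expanding the quadratic $\varphi$ gives
\[
\varphi\bigl((1-\tau)\gamma\bigr)=\tau\f^TL\f+(1-\tau)\bigl(\varphi(\gamma)+\tau\zeta^2\bigr).
\]
So~(\ref{eq:phi}), applied at $(1-\tau)\gamma$, improves to
\begin{equation}
\label{eq:slack}
\varphi(\gamma)\leq Q+o(1)\|\f\|^2-\sqrt\epsilon\,\zeta^2.
\end{equation}

\emph{The remaining terms.} From $0\leq L\w\leq\w$ we get $\|\gamma L\w\|\leq\zeta$, and
similarly $\|\gamma L^T\w\|\leq\zeta$. Hence
\begin{align*}
(\f+\g)^TL(\f-\g)&\leq\varphi(\gamma)+2\|\h\|(\|\f\|+\zeta)+\|\h\|^2\\
&\leq\varphi(\gamma)+8\epsilon(\|\f\|^2+\zeta^2)+\Bigl(1+\frac1{4\epsilon}\Bigr)\|\h\|^2.
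\end{align*}
Let $\e_\perp$ be the component of $\e$ orthogonal to $\w$. We have
$\|(\rho I-J)\e\|\geq(\rho-\epsilon)\|\e_\perp\|$, so~(\ref{eq:fg}) yields
$\lambda\|\e_\perp\|=O(\|\f\|+\|\h\|+\zeta)$. As $J-H$ annihilates $\w$ on both sides,
\[
\lambda(\f+\g)^T(J-H)\e=\lambda(\f+\h)^T(J-H)\e_\perp
=O(\epsilon)\bigl(\|\f\|^2+\|\h\|^2+\zeta^2\bigr).
\]
Finally, for small $\epsilon$,
\[
\frac{\g^T\Delta\g}{1-\lambda}=\frac{\rho\|\h\|^2}{\omega(1-\rho)}\geq\frac{\|\h\|^2}{2\epsilon}.
\]
We combine these three estimates with~(\ref{eq:slack}). For small $\epsilon$ the total
coefficients of $\zeta^2$ and $\|\h\|^2$ are negative, so $\Psi\leq Q+o(1)\|\f\|^2$. Since
$\lambda=1-o(1)$, the right-hand side of~(\ref{eq:identity}) is at least
\[
\frac2\omega\|\f\|^2-\bigl(\|\f\|^2-(\w^T\f)^2\bigr)-2Q-o(1)\|\f\|^2
\geq\Bigl(\frac2\omega-\frac32-o(1)\Bigr)\|\f\|^2.
\]
This is nonnegative for small $\epsilon$ because $\omega<4/3$.
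\end{proof}

\section{Practical issues}

The stopping rule of~\cite{Vig14} bounds the error by $r/(1-r)$ times the last increment, where
$r=|1-\omega|+\omega q$, so it is lost outside the classical range. It can be recovered from the
residual identity that~\cite[Section~6.3]{Vig14} attributes to Gleich for $\omega=1$.

\begin{proposition}
\label{prop:stop}
Let $\w$ be $\sigma$-suitable for $A$, let $s>\sigma$, and let $q$ be as in~(\ref{eq:q}). For
every $\omega>0$ and every schedule,
\[
\bigl\|\bar\x-\x^{(t+1)}\bigr\|_\infty^\w
\leq\frac{|1-1/\omega|+q}{1-q}\bigl\|\x^{(t+1)}-\x^{(t)}\bigr\|_\infty^\w.
\]
\end{proposition}
\begin{proof}
By~(\ref{eq:step}), $(I-J)\e'=\bigl((1-1/\omega)I-(J-L)\bigr)(\e'-\e)$. Moreover,
$\|J-L\|_\infty^\w\leq q$ and $\|(I-J)^{-1}\|_\infty^\w\leq1/(1-q)$.
\end{proof}

The constant equals $r/(1-r)$ for $\omega\leq1$, and is strictly smaller for
$1<\omega<2/(1+q)$. If $\|\w\|_\infty=1$, the left-hand side dominates the supremum norm of the
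error. Thus any suitable vector certifies the result, and the spectral data in our theorems are
needed only to choose $\omega$.

For symmetric $A$ there is also a bound that can be computed in advance. If
$\rho(A)\leq\sigma<s$, the least eigenvalue of $sI-A$ is at least $s-\sigma$. So, under the
hypotheses of Theorem~\ref{teo:symrate},
\[
\bigl\|\bar\x-\x^{(t)}\bigr\|_\infty
\leq\frac{(1-\omega+\omega q)^t}{s-\sigma}\bigl\|\bm b-(sI-A)\x^{(0)}\bigr\|_2.
\]

The synchronization after each iteration is essential. If the other variables may be read with
just one more iteration of delay, the error can follow
$\e^{(t+1)}=(1-\omega)\e^{(t)}+\omega J\e^{(t-1)}$. Along an eigenvector for $\rho$, the
characteristic polynomial $z^2+(\omega-1)z-\omega\rho$ has a root $z\leq-1$ as soon as
$\omega\geq2/(1+\rho)$. In that model, the classical range is exact for every matrix.

\section{Examples}

\subsection{PageRank}

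Here $s=1$ and $A=\alpha P^T$ with $P$ stochastic, so $\rho\leq\alpha$. Two pages that link only
to each other form a $2$-colorable component with $\rho_C=\alpha$. A single such pair therefore
makes $0<\omega<2/(1+\alpha)$ the exact range, whatever the rest of the graph is. If instead $P$
is irreducible and there are three pages all linking to one another, then by
Corollary~\ref{cor:limit} some fixed $\omega>1$ improves the worst-case rate for all $\alpha$
close to one.

\subsection{Katz's index}

Consider a connected loopless undirected graph with at least one edge, and let $\Lambda$ and
$-\Lambda'$ be the extreme eigenvalues of its adjacency matrix. For an attenuation factor
$\alpha<1/\Lambda$ we have $\rho=\alpha\Lambda$ and $\mu=\alpha\Lambda'$. By
Theorem~\ref{teo:symrate}, the choice
\[
\omega=\frac{3+\alpha\Lambda}{3+\alpha\Lambda'}
\]
has worst-case rate $1-\omega(1-\alpha\Lambda)$. This $\omega$ is larger than one unless the
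graph is bipartite, and it is close to $4/3$ when $\Lambda'/\Lambda$ is small and
$\alpha\Lambda$ is close to one.

\subsection{The nine-point Laplacian}

Let $s=8$, and let $A$ join each point of a $k\times k$ grid, $k\geq2$, to its horizontal,
vertical and diagonal neighbors. Then $A=(I+F)\otimes(I+F)-I$, where $F$ is the adjacency matrix
of a path. With $c=\cos(\pi/(k+1))$ we obtain $\rho=c(1+c)/2$ and $\mu=c^2/2$. The cut between
even and odd rows gives $J^X=F\otimes(I+F)/8$, whose spectral radius $c(1+2c)/4$ attains the
upper bound in~(\ref{eq:beta}). Hence
\[
\text{SOR converges iff }\ \omega<\frac8{4+c+2c^2},\qquad
R(\omega)=1-\omega+\omega\rho\ \text{ for }\ \omega\leq\frac{6+c+c^2}{6+c^2}.
\]
Both bounds tend to $8/7$ as $k\to\infty$. By Proposition~\ref{prop:known}.\ref{en:lower}, so
does the parameter with the best worst-case rate. The range~(\ref{eq:classical}) ends at
$1+O(k^{-2})$.

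\section{Conclusions}

The classical range is exact for step-asynchronous SOR on an M-matrix precisely when a critical
component is $2$-colorable. In every other case a sufficiently small overrelaxation improves
the worst-case rate to exactly $1-\omega+\omega\rho$. For symmetric matrices, and for nearly
singular problems on good directed expanders, the admissible amount does not depend on the
dimension. The error can always be certified in supremum norm.

We have not determined the endpoint of the range when $J$ is not symmetric and no critical
component is $2$-colorable; Corollary~\ref{cor:hard} indicates that no efficiently checkable
criterion covers all matrices. We also leave open the true order of the constant $\delta$ in
Theorem~\ref{teo:rate}, which for $p=1/7$ lies between $2^{-O(n^2)}$ and $2^{-n}$.

\end{document}
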